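\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf The sharp Chebyshev inequality at three or more standard deviations for i.i.d.\ sums and infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $S_n$ be a sum of $n$ independent and identically distributed real random variables with finite positive variance. For every $n$ and every $y\ge 3$, we find the infimum of $P\big(|S_n-E(S_n)|\le y\sqrt{\Var(S_n)}\big)$ over all distributions of the summands. It is the probability that a lazy symmetric simple random walk with $n$ steps and total variance $y^{-2}$ ends at the origin. For symmetric summands the same formula holds for every $y\ge 2$. As a consequence, the infimum over all infinitely divisible distributions with finite positive variance is $e^{-1/y^2}I_0(1/y^2)$ for $y\ge3$, and the infimum over the symmetric ones is given by this expression for $y\ge 2$.
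\end{abstract}

\section{Introduction and main results}

This paper is about the least possible mass within $y$ standard deviations of the mean, for sums of independent and identically distributed (i.i.d.) random variables and for infinitely divisible distributions. We begin with two questions.

For a family $\mathcal F$ of real random variables with finite positive variance and for $y>0$, put
$$
T_{\mathcal F}(y):=\inf_{X\in\mathcal F}P\left(|X-E(X)|\le y\sqrt{\Var(X)}\right).
$$
Chebyshev's inequality gives $T_{\mathcal F}(y)\ge 1-y^{-2}$. Among the random variables with finite positive variance, let $\mathcal S_n$ be the sums of $n$ i.i.d.\ terms, and let $\mathcal I$ be the infinitely divisible ones.

\medskip
{\bf Question 1:} What is $T_{\mathcal S_n}(y)$? In other words, what is the sharp form of Chebyshev's inequality for the mean of a sample of size $n$?

\smallskip
{\bf Question 2:} What is $T_{\mathcal I}(y)$?
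\medskip

Question 1 goes back at least to Robbins \cite{Rob48} and Hoeffding and Shrikhande \cite{HS55}. If the summands may have different distributions, the probability is linear in each of them, and Hoeffding \cite{Hoe55} reduced such problems to distributions with few atoms. This linearity is lost when the distributions must coincide. Question 2 comes from a series of papers inspired by Tomaszewski's conjecture, which says that $T_{\mathcal F}(1)=\frac12$ for weighted Rademacher sums and was proved by Keller and Klein \cite{KK22}. The closest earlier results are the following.

\begin{itemize}
\item Ghosh and Meeden \cite{GM77} observed that Chebyshev's bound is not attained by the sample mean when $n\ge2$. Catoni \cite{Cat12} used symmetric three-point distributions to show that it is nearly attained when $y$ is large.

\item For nonnegative i.i.d.\ summands with a given mean, sharp tail bounds were found in \cite{HS55} for $n=2$, and by \L uczak et al.\ \cite{LMS17} for larger $n$ in a range of thresholds.

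\item Sun et al.\ \cite{SHS24a,SHS24b} proved that the normal value $0.6826\ldots$ is a lower bound for $T_{\mathcal F}(1)$ for the {\it Gamma distribution} and several other infinitely divisible families. They noted that this fails for $\mathcal I$, and proposed to study infinitely divisible families that are not parametric.

\item Zhang et al.\ \cite{ZHS25} proved that $T_{\mathcal I}(1)>0$, and derived upper bounds from the {\it Poisson} and {\it symmetric Poisson distributions}.

\item Hu et al.\ \cite{HHHL26} obtained $T_{\mathcal F}(y)$, $y>0$, for two symmetric infinitely divisible families, the {\it Laplace} and {\it Student's $t$ distributions}. For the latter they evaluated it at one, two and three standard deviations.

\item Grechuk and Zabarankin \cite{GZ26} obtained sharp Chebyshev inequalities under log-concavity assumptions.
\end{itemize}

We are not aware of a published exact value of $T_{\mathcal I}(y)$, or of $T_{\mathcal S_n}(y)$ for general $n$, at any $y>1$.

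{\it Our aim is to answer both questions for all $y\ge3$, and for all $y\ge2$ in the symmetric case.}

For $0\le l\le n$, let $D_{n,l}$ be the sum of $n$ i.i.d.\ random variables which take each of the values $\pm1$ with probability $\frac{l}{2n}$ and are $0$ otherwise. Then $\Var(D_{n,l})=l$, and
\begin{align}
p_n(l):=P(D_{n,l}=0)&=\sum_{0\le k\le n/2}\frac{n!}{(k!)^2(n-2k)!}\left(\frac l{2n}\right)^{2k}\left(1-\frac ln\right)^{n-2k}\nonumber\\
&=\frac1\pi\int_0^\pi\left(1-\frac ln(1-\cos t)\right)^ndt.\label{pn}
\end{align}

\begin{thm}\label{thm1}
Let $n\ge1$, let $X_1,\dots,X_n$ be i.i.d.\ with finite positive variance, and let $S_n=X_1+\dots+X_n$. If $y\ge3$, then
\begin{align}\label{main}
P\left(|S_n-E(S_n)|<y\sqrt{\Var(S_n)}\right)\ge p_n(y^{-2}).
\end{align}
Equality holds if and only if $(X_1-E(X_1))/(y\sqrt{\Var(S_n)})$ takes each of the values $\pm1$ with probability $\frac1{2ny^2}$ and is $0$ otherwise. Moreover, $T_{\mathcal S_n}(y)=p_n(y^{-2})$ for all $y\ge3$.
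\end{thm}

\begin{thm}\label{thm2}
Suppose in addition that $X_1$ is symmetric about its mean. Then (\ref{main}) and the description of equality hold for all $y\ge2$. If $\mathcal S_n^{s}$ denotes the family of these sums, then $T_{\mathcal S_n^s}(y)=p_n(y^{-2})$ for all $y\ge2$.
\end{thm}

\begin{rem}
(i) Since $p_1(l)=1-l$, the case $n=1$ is Chebyshev's inequality. For $n=2$, the bound is $1-y^{-2}+\frac38y^{-4}$.

(ii) By Lemma \ref{lemM}(ii) below, $p_n(1/9)<0.9$ for every $n$. So Theorem \ref{thm1} gives the exact worst-case deviation of the sample mean, for given variance, at every confidence level of $90\%$ or more.

(iii) The summands must have the same distribution; equal variances are not enough. If $B_1,B_2$ are independent Bernoulli variables with parameter $p$ and $2p(1-p)=y^{-2}$, then $B_1+(-B_2)$ attains Chebyshev's bound.

(iv) Some restriction on $y$ is necessary, even under symmetry. Let $n=2$ and $l=y^{-2}\le\frac12$, and let $X_1$ take each of the values $\pm\frac12$ with probability $l$ and be $0$ otherwise. The left side of (\ref{main}) is $1-2l^2$, which is less than $p_2(l)$ for $l>\frac8{19}$. Hence the thresholds $3$ and $2$ cannot be replaced, for all $n$, by a number below $\sqrt{19/8}\approx1.54$. We do not determine the smallest thresholds.
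\end{rem}

Let $I_0(l)=\frac1\pi\int_0^\pi e^{l\cos t}dt$ be the modified Bessel function, and let $\mathcal I^s$ consist of the members of $\mathcal I$ that are symmetric about their means.

\begin{thm}\label{thm3}
Suppose that $X\in\mathcal I$ and $y\ge3$, or that $X\in\mathcal I^s$ and $y\ge2$. Then
\begin{align}\label{mainID}
P\left(|X-E(X)|<y\sqrt{\Var(X)}\right)\ge e^{-1/y^2}I_0(1/y^2).
\end{align}
Equality holds for the difference of two independent Poisson variables with mean $\frac1{2y^2}$. The right side of (\ref{mainID}) equals $T_{\mathcal I}(y)$ for $y\ge3$, and equals $T_{\mathcal I^s}(y)$ for $y\ge2$.
\end{thm}

\begin{rem}
The sharp three-standard-deviation rule for infinitely divisible distributions is therefore $T_{\mathcal I}(3)\approx0.8976$. The sharp two-standard-deviation rule for the symmetric ones is $T_{\mathcal I^s}(2)\approx0.7910$. The corresponding values for Student's $t$ distribution are about $0.9862$ and $0.9501$ (see \cite{HHHL26}).
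\end{rem}

The extremal three-point distribution is the familiar example mentioned above, and our task is to prove that it is optimal. We round the summands to $\{-1,0,1\}$ and majorize the indicator of $\{|x|\ge1\}$ by $x^2-\pi^{-2}\sin^2(\pi x)$. The sine term vanishes in the extremal case, and in all other cases it pays for the rounding error. Using $\sin^2(\pi x)$ to preserve values at the integers is in the spirit of the Beurling--Selberg functions (see \cite{Vaa85}).

Sections 2, 3 and 4 contain the proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}. Three lemmas used along the way are proved in Section 5.

\section{Proof of Theorem \ref{thm1}}

For $n=1$, (\ref{main}) and its equality case are classical, so we take $n\ge2$. Put
$$
\kappa:=\frac{n-1}n,\qquad M(l):=1-p_n(l),\qquad \Delta(l):=l-M(l)=E\left[(D_{n,l}^2-1)_+\right],
$$
and $b(l):=\binom{n-1}2\frac{l^2}{n^2}$. Note that $b(l)\le\frac12\kappa^2l^2$. We need the following lemmas.

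\begin{lemma}\label{lemM}
The function $M$ is increasing and concave on $[0,1]$. Moreover,\\
(i) $1-\frac32\kappa l\le M'(l)\le1-\frac32\kappa l+\frac52b(l)$ for $0\le l\le1$;\\
(ii) $\frac34\kappa l^2\left(1-\frac59l\right)\le\Delta(l)\le\frac34\kappa l^2$ for $0\le l\le1$;\\
(iii) $\Delta'(l)\le\frac32l-\frac{16}{15}l^2$ for $0\le l\le\frac14$;\\
(iv) $l^{-3/2}\Delta(l)$ is nondecreasing on $(0,\frac35]$.
\end{lemma}

\begin{lemma}\label{lemD}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with values in $\{-1,0,1\}$, and let $\Lambda=nE(\xi_1^2)$ and $\delta=nE(\xi_1)$. Then
$$
P(\xi_1+\dots+\xi_n\ne0)\le M(\Lambda)+\frac{\kappa\delta^2}4.
$$
\end{lemma}

\begin{lemma}\label{lemS}
Let $E(X)=0$ and $nE(X^2)\le\frac19$. Put $W=X\one_{\{|X|\le4/3\}}$ and $\varphi=E(e^{2\pi iW})$. Then
$$
\re(\varphi^n)\le e^{-\Theta},\quad\mbox{where }\ \Theta:=nE(1-\cos(2\pi W)).
$$
\end{lemma}

Define
$$
g(x):=x^2-\frac{\sin^2(\pi x)}{\pi^2}.
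$$
This function is even, $g''(x)=2-2\cos(2\pi x)\ge0$, $g(0)=0$ and $g(1)=1$. Hence
\begin{align}\label{g1}
\one_{\{|x|\ge1\}}\le g(x),\qquad x\in\mathbb R.
\end{align}
For $k\in\mathbb Z$, $x\in\mathbb R$ and $\theta\in[0,1]$, we also have
\begin{align}\label{g2}
\one_{\{|k+x|\ge1\}}\le\one_{\{k\ne0\}}+g(x)+2\theta kx\one_{\{|k|=1\}}.
\end{align}
Indeed, this is (\ref{g1}) for $k=0$, and it is trivial for $|k|\ge2$. For $|k|=1$, the right side is affine in $\theta$, is at least $1$ at $\theta=0$, and equals $g(k+x)$ at $\theta=1$.

After an affine change, the summands are copies of a random variable $X$ with
$$
E(X)=0,\qquad nE(X^2)=\lambda:=y^{-2}\le\frac19.
$$
Put $\beta:=P(|S_n|\ge1)$, so that (\ref{main}) reads $\beta\le M(\lambda)$. We assume that
\begin{align}\label{assume}
\beta\ge M(\lambda),
\end{align}
and show that $X\in\{-1,0,1\}$ almost surely. Since $E(X)=0$, the sum $S_n$ then has the distribution of $D_{n,\lambda}$, for which $\beta=M(\lambda)$. This proves both (\ref{main}) and the description of equality. There are five steps.

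\medskip
\textbf{Step 1.} We truncate and round $X$. Let
$$
A_0:=\{|X|\le\tfrac23\},\qquad A_1:=\{\tfrac23<|X|\le\tfrac43\},\qquad A_2:=\{|X|>\tfrac43\},
$$
and $\lambda_j:=nE(X^2\one_{A_j})$ for $j=0,1,2$. Define
$$
W:=X\one_{A_0\cup A_1},\qquad \xi:=\sgn(X)\one_{A_1},\qquad \varepsilon:=(X-\xi)\one_{A_1},
$$
and
$$
\mu:=nE(W),\quad \Lambda:=nE(\xi^2),\quad \delta:=nE(\xi),\quad s:=nE(\varepsilon^2),\quad \eta:=nE(\varepsilon).
$$
Finally, put $\lambda':=\lambda_1-s$. Then
\begin{align}\label{lam}
\lambda'=\Lambda+2nE(\xi\varepsilon),\qquad \lambda-\lambda'=\lambda_0+s+\lambda_2.
\end{align}
We have $|\varepsilon|\le\frac13$ and $\mu=-nE(X\one_{A_2})$. Using also the Cauchy--Schwarz inequality and $\lambda_2\le\frac19$, we get
\begin{align}\label{basic}
|\delta|\le\Lambda,\qquad \eta^2\le\Lambda s,\qquad |\mu|\le\tfrac34\lambda_2,\qquad \mu^2\le\tfrac1{16}\lambda_2.
\end{align}
Let $W_i,\xi_i,\varepsilon_i$ be the same functions of $X_i$, and set
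$$
S':=\sum_{i=1}^nW_i,\qquad D:=\sum_{i=1}^n\xi_i,\qquad N:=\sum_{i=1}^n\xi_i^2,\qquad J:=\frac{E(\sin^2(\pi S'))}{\pi^2}.
$$
Since $P(S_n\ne S')\le nP(A_2)\le\frac9{16}\lambda_2$,
\begin{align}\label{trunc}
\beta\le P(|S'|\ge1)+\tfrac9{16}\lambda_2.
\end{align}

\textbf{Step 2.} We bound $J$ from below and $\Lambda$ from above. We have $E(g(S'))=\lambda_0+\lambda_1+\kappa\mu^2-J$. So (\ref{g1}), (\ref{basic}) and (\ref{trunc}) give $\beta\le\lambda-J-\frac38\lambda_2$. On the other hand, (\ref{assume}) and Lemma \ref{lemM}(ii) give $\beta\ge\lambda-\frac34\lambda^2\ge\lambda-\frac\lambda{12}$. Thus
\begin{align}\label{Jup}
J+\tfrac38\lambda_2\le\tfrac1{12}\lambda\le\tfrac1{108}.
\end{align}
By Lemma \ref{lemS}, $2\pi^2J=1-\re(\varphi^n)\ge1-e^{-\Theta}$. Hence $1-e^{-\Theta}<0.183$, that is, $\Theta<-\ln0.817$. The function $(1-e^{-x})/x$ is decreasing and $-\ln0.817<0.2022$, so
$$
2\pi^2J\ge\frac{0.183}{0.2022}\,\Theta\ge0.9\,\Theta.
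$$
The function $(1-\cos(2\pi x))/x^2$ decreases on $(0,1]$. It equals $\frac{27}2$ at $\frac13$ and $\frac{27}8$ at $\frac23$. Therefore $\Theta\ge\frac{27}8\lambda_0+\frac{27}2s$, and
\begin{align}\label{Jlow}
J\ge0.1538\,\lambda_0+0.615\,s.
\end{align}
Both $0.1538$ and $\frac38$ exceed $\frac1{12}$. So (\ref{Jup}) and (\ref{Jlow}) imply $0.615\,s\le\lambda_1/12$, and hence $s\le0.136\,\lambda_1$. Minkowski's inequality gives $\sqrt\Lambda\le\sqrt{\lambda_1}+\sqrt s$. It follows that
\begin{align}\label{apriori}
\Lambda\le1.88\,\lambda_1<0.21,\qquad \lambda'\ge0.864\,\lambda_1\ge0.4\,\Lambda.
\end{align}

\textbf{Step 3.} Let $q:=P(\xi=0)=1-\Lambda/n$. We find a number $c$ such that
\begin{align}\label{slope}
0.81\le c\le q^{n-1},\qquad M(\Lambda)+c(\lambda'-\Lambda)\le M(\lambda').
\end{align}
Write $a:=\kappa\Lambda$ and $b:=b(\Lambda)$. Then $b\le\frac12a^2\le0.105\,a$. The binomial expansion, stopped after its cubic term, gives
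$$
q^{n-1}\ge1-a+b\left(1-\frac\Lambda3\right)\ge1-a+0.9\,b.
$$

If $\lambda'\ge\Lambda$, take $c:=M'(\lambda')$. The second inequality in (\ref{slope}) holds by concavity. By Lemma \ref{lemM},
$$
\tfrac56\le c\le M'(\Lambda)\le1-\tfrac32a+\tfrac52b\le1-a\le q^{n-1}.
$$

If $\lambda'<\Lambda$, take $c:=q^{n-1}$. Then $c\ge\exp\big(-\frac{(n-1)\Lambda}{n-\Lambda}\big)\ge e^{-0.21}>0.81$. By (\ref{apriori}), $z:=\lambda'/\Lambda\in[0.4,1)$. Integrating the upper bound in Lemma \ref{lemM}(i), we obtain
\begin{align*}
\frac{M(\Lambda)-M(\lambda')}{\Lambda-\lambda'}-c
&\le\frac{1-3z}4\,a+\left(\frac56(1+z+z^2)-0.9\right)b\\
&\le\left[\frac{1-3z}4+0.105\left(\frac56(1+z+z^2)-0.9\right)\right]a.
\end{align*}
The expression in square brackets is convex in $z$. It equals $-0.008$ at $z=0.4$ and $-0.332$ at $z=1$, so it is negative. This proves (\ref{slope}).

\medskip
\textbf{Step 4.} We compare $S'$ with $D$. Let $R:=S'-D$ and $\theta_0:=c/q^{n-1}\in[0,1]$. Apply (\ref{g2}) with $k=D$, $x=R$ and $\theta=\theta_0\one_{\{N=1\}}$. Since $N=1$ implies $|D|=1$,
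\begin{align}\label{master}
P(|S'|\ge1)\le P(D\ne0)+E(g(R))+2\theta_0E\left(DR\one_{\{N=1\}}\right).
\end{align}
As $D$ is an integer, $\sin^2(\pi R)=\sin^2(\pi S')$. Hence
\begin{align}\label{gR}
E(g(R))=\lambda_0+s+\kappa(\mu-\delta)^2-J.
\end{align}
If $i$ is the only index with $\xi_i\ne0$, then $DR=\xi_i\varepsilon_i+\xi_i\sum_{j\ne i}W_j$. Also, $nE(W\one_{\{\xi=0\}})=\mu-\delta-\eta$. By independence,
$$
E\left(DR\one_{\{N=1\}}\right)=nq^{n-1}E(\xi\varepsilon)+\kappa q^{n-2}\delta(\mu-\delta-\eta).
$$
Put $\gamma:=c/q$. By (\ref{slope}) and $n\ge2$, we have $0.81\le\gamma\le1$. By (\ref{lam}),
\begin{align}\label{DR}
2\theta_0E\left(DR\one_{\{N=1\}}\right)=c(\lambda'-\Lambda)+2\kappa\gamma\delta(\mu-\delta-\eta).
\end{align}
Now Lemma \ref{lemD}, (\ref{trunc}) and (\ref{slope})--(\ref{DR}) yield
\begin{align}\label{total}
\beta\le M(\lambda')+\lambda_0+s-J+\tfrac9{16}\lambda_2+\kappa Q,
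\end{align}
where
\begin{align*}
Q&:=\tfrac14\delta^2+(\mu-\delta)^2+2\gamma\delta(\mu-\delta-\eta)\\
&\phantom{:}=-\left(2\gamma-\tfrac54\right)\delta^2-2\gamma\delta\eta+\mu^2-2(1-\gamma)\mu\delta.
\end{align*}
The function $\gamma^2/(2\gamma-\frac54)$ decreases on $[0.81,1]$ and is less than $1.78$ at $0.81$. Complete the square in the first two terms, and use (\ref{basic}) and (\ref{apriori}). This gives
\begin{align}\label{Q}
Q\le1.78\,\eta^2+\mu^2+0.38\,\Lambda|\mu|\le0.38\,s+\tfrac18\lambda_2.
\end{align}

\textbf{Step 5.} Inserting (\ref{Jlow}) and (\ref{Q}) into (\ref{total}), and using (\ref{lam}), we get
$$
\beta\le M(\lambda')+0.8462\,\lambda_0+0.765\,s+\tfrac{11}{16}\lambda_2\le M(\lambda')+0.8462\,(\lambda-\lambda').
$$
By concavity and Lemma \ref{lemM}(iii), $M'\ge1-\frac16+\frac{16}{1215}>0.8465$ on $[0,\frac19]$. Hence
$$
\beta\le M(\lambda)-0.0003\,(\lambda-\lambda').
$$
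By (\ref{assume}) and (\ref{lam}), this forces $\lambda_0=s=\lambda_2=0$. So $X=\xi$ almost surely, as required.

Finally, let $n\ge1$. Inequality (\ref{main}) gives $T_{\mathcal S_n}(y)\ge p_n(y^{-2})$. For $0<l<y^{-2}$,
\begin{align}\label{upper}
P\left(|D_{n,l}|\le y\sqrt l\right)=p_n(l).
\end{align}
Letting $l\uparrow y^{-2}$ gives the reverse inequality.\hfill$\Box$

\section{Proof of Theorem \ref{thm2}}

By (\ref{upper}), it is enough to prove (\ref{main}) and its equality case, and we may take $n\ge2$. We normalize as in Section 2, so $X$ is symmetric about $0$ and $nE(X^2)=\lambda\le\frac14$. This time we round to the nearest integer. Put
$$
W:=X\one_{\{|X|\le3/2\}},\qquad \xi:=\sgn(X)\one_{\{1/2<|X|\le3/2\}},
$$
$$
\lambda_2:=nE\left(X^2\one_{\{|X|>3/2\}}\right),\qquad s:=nE\left((W-\xi)^2\right),\qquad \lambda':=nE(2W\xi-\xi^2).
$$
Then $\lambda'\ge0$ and $\lambda=\lambda'+s+\lambda_2$. Define $\Lambda,S',D$ and $J$ from these $W$ and $\xi$ as before.

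The function $r:=(g-1)_+$ is even and convex. By (\ref{g1}), $\one_{\{|x|\ge1\}}\le\min\{g(x),1\}=g(x)-r(x)$. Since $E(W)=0$ and $P(S_n\ne S')\le\frac49\lambda_2$,
\begin{align}\label{sym}
P(|S_n|\ge1)\le\lambda'+s-J-E(r(S'))+\tfrac49\lambda_2.
\end{align}

\textbf{Step 1.} We show that
\begin{align}\label{A}
J\ge\Delta(\lambda'+s)-\Delta(\lambda'),\quad\mbox{with strict inequality if }s>0.
\end{align}
By symmetry, $2\pi^2J=1-\varphi^n$ with $\varphi=E(\cos(2\pi W))$. Since $1-\cos(2\pi x)\ge8x^2$ for $|x|\le\frac12$, we have $\varphi\le1-8s/n$. The function $u\mapsto\cos(2\pi\min\{\sqrt u,\frac12\})$ is convex and nonincreasing on $[0,\infty)$, and is at most $\cos(2\pi\sqrt u)$. So Jensen's inequality gives $\varphi\ge\cos(\pi/\sqrt n)$.

If $n=2$ and $\varphi<0$, then $|\varphi|<0.61$. Thus $J>0.03>\frac3{128}\ge\Delta(\lambda'+s)$ by Lemma \ref{lemM}(ii), and (\ref{A}) holds.

In every other case $\varphi\ge0$ or $n=3$, and therefore $\varphi^n\le e^{-8s}$. For $x>0$ we have $\frac x{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2\le1+\frac x2+\frac{x^2}{12}$. Hence
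$$
J\ge\frac4{\pi^2}\cdot\frac s{1+4s+\frac{16}3s^2}.
$$
The bound in Lemma \ref{lemM}(iii) increases on $[0,\frac14]$, so
$$
\Delta(\lambda'+s)-\Delta(\lambda')\le\int_{1/4-s}^{1/4}\left(\frac32l-\frac{16}{15}l^2\right)dl=s\left(\frac{37}{120}-\frac{29}{60}s-\frac{16}{45}s^2\right).
$$
Moreover,
$$
\left(1+4s+\frac{16}3s^2\right)\left(\frac{37}{120}-\frac{29}{60}s-\frac{16}{45}s^2\right)\le\frac{37}{120}+\frac34s-\frac{29}{45}s^2-4s^3.
$$
The right side is concave for $s\ge0$. At $s=\frac15$ its value is less than $0.4006$ and its derivative lies in $(0,0.013)$. So on $[0,\frac14]$ it is less than $0.402<4/\pi^2$. This proves (\ref{A}).

\medskip
\textbf{Step 2.} We show that
\begin{align}\label{B}
E(r(S'))\ge\Delta(\lambda').
\end{align}
If $\Lambda=0$, then $\lambda'=0$ and there is nothing to prove. Otherwise let $m:=E(|W|\mid\xi\ne0)>\frac12$ and $z:=2m-1>0$. Then $\lambda'=z\Lambda$. Since $m^2\Lambda\le\lambda\le\frac14$,
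\begin{align}\label{Lz}
\Lambda\le(1+z)^{-2}<1.
\end{align}
By symmetry, $E(W\mid\xi)=m\xi$, and $D$ has the distribution of $D_{n,\Lambda}$. Jensen's inequality gives $E(r(S'))\ge E(r(mD))$. For $k\in\mathbb Z$ we have $|\sin(\pi mk)|\le\pi|(m-1)k|$, and so
\begin{align}\label{rk}
r(mk)\ge zk^2-1.
\end{align}

If $z\ge1$, then $\Lambda\le\lambda'$. Using (\ref{rk}) on $\{D\ne0\}$, we get
$$
E(r(mD))\ge\lambda'-M(\Lambda)\ge\Delta(\lambda').
$$

Now let $z<1$ and $\rho:=\sqrt z$. We claim that
\begin{align}\label{scale}
r(mk)\ge\rho^3(k^2-1),\qquad k=2,3,\dots.
\end{align}
There are three cases.

(a) $k=2$. We have $\sin^2(\pi z)\le\sin(\pi z)\le4z(1-z)\le8z(1-\rho)$. Hence
$$
r(2m)-3\rho^3=z(1-\rho)(2-\rho)-\frac{\sin^2(\pi z)}{\pi^2}\ge z(1-\rho)\left(1-\frac8{\pi^2}\right)\ge0.
$$

(b) $k\ge3$ and $\rho\ge\frac12$. By (\ref{rk}),
$$
r(mk)-\rho^3(k^2-1)\ge(1-\rho)\left((k^2-1)\rho^2-\rho-1\right)\ge(1-\rho)(8\rho^2-\rho-1)\ge0.
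$$

(c) $k\ge3$ and $\rho<\frac12$. Here $m^2=z+\frac14(1-z)^2\ge z+\frac9{64}$, so
$$
r(mk)\ge m^2k^2-1-\frac1{\pi^2}\ge zk^2+\frac{81}{64}-1-\frac1{\pi^2}\ge zk^2\ge\rho^3(k^2-1).
$$

By (\ref{scale}), $E(r(mD))\ge\rho^3\Delta(\Lambda)$. It remains to check that $\rho^3\Delta(\Lambda)\ge\Delta(z\Lambda)$. For $\Lambda\le\frac35$ this is Lemma \ref{lemM}(iv). For $\Lambda>\frac35$, (\ref{Lz}) gives $\rho<0.55$. The function $(1-\rho)(1+2\rho^2)$ is decreasing and exceeds $0.72$ at $0.55$. So, by (\ref{Lz}) again,
$$
1-\rho\ge(1-\rho)(1+2\rho^2)\Lambda\ge\tfrac59\Lambda.
$$
Lemma \ref{lemM}(ii) now gives
$$
\Delta(z\Lambda)\le\tfrac34\kappa\rho^4\Lambda^2\le\rho^3\cdot\tfrac34\kappa\Lambda^2\left(1-\tfrac59\Lambda\right)\le\rho^3\Delta(\Lambda).
$$
This proves (\ref{B}).

\medskip
\textbf{Step 3.} By Lemma \ref{lemM}(i), $M'\ge\frac58>\frac49$ on $[0,\frac14]$. Together with (\ref{sym}), (\ref{A}) and (\ref{B}), this yields
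$$
P(|S_n|\ge1)\le M(\lambda'+s)+\tfrac49\lambda_2\le M(\lambda).
$$
The first inequality is strict if $s>0$, and the second is strict if $\lambda_2>0$. Thus equality forces $X=\xi$ almost surely. In that case $S_n$ has the distribution of $D_{n,\lambda}$, and equality does hold.\hfill$\Box$

\section{Proof of Theorem \ref{thm3}}

Let $X\in\mathcal I$. For every $n$, $X-E(X)$ is distributed as a sum of $n$ i.i.d.\ terms. These terms have finite positive variance, since their sum does. If $X\in\mathcal I^s$, then the characteristic function of $X-E(X)$ is positive, and the characteristic function of each term is its positive $n$th root. So the terms are symmetric.

By Theorem \ref{thm1} or Theorem \ref{thm2}, the left side of (\ref{mainID}) is at least $p_n(y^{-2})$ for every $n$. By (\ref{pn}) and dominated convergence,
$$
\lim_{n\to\infty}p_n(l)=\frac1\pi\int_0^\pi e^{-l(1-\cos t)}dt=e^{-l}I_0(l).
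$$
This proves (\ref{mainID}).

Let $Y_l$ be the difference of two independent Poisson variables with mean $l/2$. Then $Y_l\in\mathcal I^s$, $\Var(Y_l)=l$ and $P(Y_l=0)=e^{-l}I_0(l)$. Hence $Y_l$ gives equality in (\ref{mainID}) when $l=y^{-2}$. For $l<y^{-2}$ we have $P(|Y_l|\le y\sqrt l)=e^{-l}I_0(l)$. Letting $l\uparrow y^{-2}$ gives the values of the two infima.\hfill$\Box$

\section{Proofs of Lemmas \ref{lemM}--\ref{lemS}}

\subsection{Proof of Lemma \ref{lemM}}

Let $h=1-\cos U$, where $U$ is uniform on $[0,\pi]$. Its first four moments are $1,\frac32,\frac52$ and $\frac{35}8$. For $0\le l\le1$ and $n\ge2$ we have $0\le lh/n\le1$. By (\ref{pn}),
$$
M'(l)=E\left[h\left(1-\frac{lh}n\right)^{n-1}\right].
$$
This is positive and decreasing in $l$. For $w\in[0,1]$, the partial sums of the binomial expansion of $(1-w)^{n-1}$ are alternately upper and lower bounds, by Taylor's formula. This gives (i). Since $\Delta'=1-M'$ and $b(l)\le\frac12\kappa l^2$, integration of (i) gives (ii).

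For (iii), we keep one more term of the expansion. We have $\binom{n-1}3\frac{l^3}{n^3}\le\frac l3b(l)$ and $b(l)\ge\frac12(1-\frac3n)l^2$. So, for $l\le\frac14$,
\begin{align*}
\Delta'(l)&\le\frac32\kappa l-\frac52\left(1-\frac7{12}l\right)b(l)\le\frac32\kappa l-\frac{32}{15}b(l)\\
&\le\frac32l-\frac{16}{15}l^2-\frac ln\left(\frac32-\frac{16}5l\right)\le\frac32l-\frac{16}{15}l^2.
\end{align*}

For (iv), let $G(l):=l\Delta'(l)-\frac32\Delta(l)$, so that $G(0)=G'(0)=0$. From $\Delta''(l)=\kappa E[h^2(1-lh/n)^{n-2}]$ we get $\Delta'''(l)\ge-\frac52\kappa$ and $\Delta''(l)\ge\kappa(\frac32-\frac52l)$. Hence
$$
G''(l)=l\Delta'''(l)+\tfrac12\Delta''(l)\ge\tfrac34\kappa(1-5l).
$$
Integrating twice gives $G(l)\ge\frac38\kappa l^2(1-\frac53l)\ge0$ for $l\le\frac35$. Since $(l^{-3/2}\Delta(l))'=l^{-5/2}G(l)$, this proves (iv).\hfill$\Box$

\subsection{Proof of Lemma \ref{lemD}}

Let $q=1-\Lambda/n$ and
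$$
f(w):=\sum_{0\le k\le n/2}\frac{n!}{(k!)^2(n-2k)!}\,w^kq^{n-2k}.
$$
Put $w_0:=\frac{\Lambda^2}{4n^2}$ and $w_1:=P(\xi_1=1)P(\xi_1=-1)=w_0-\frac{\delta^2}{4n^2}$. Then $p_n(\Lambda)=f(w_0)$ and $P(\xi_1+\dots+\xi_n=0)=f(w_1)$. For $0\le w\le w_0$, the multinomial theorem gives
\begin{align*}
f'(w)&=n(n-1)\sum_{0\le j\le(n-2)/2}\frac{(n-2)!}{j!\,(j+1)!\,(n-2-2j)!}\,w^jq^{n-2-2j}\\
&\le n(n-1)\left(q+2\sqrt w\right)^{n-2}\le n(n-1).
\end{align*}
Therefore $f(w_0)-f(w_1)\le\kappa\delta^2/4$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lemS}}

For real $x$, both $1-\cos x$ and $|x-\sin x|$ are at most $x^2/2$. It follows that
$$
1-\cos(2\pi W)\le2\pi^2X^2,\qquad |\sin(2\pi W)-2\pi X|\le2\pi^2X^2.
$$
On $\{|X|>\frac43\}$ these bounds hold because $W=0$ and $\pi|X|>1$. Since $E(X)=0$ and $2\pi^2/9<2.2$,
$$
1-\re\varphi=\frac\Theta n\le\frac{2.2}n,\qquad |\im\varphi|\le\frac{2.2}n.
$$
We have $|1-x|\le e^{-x}$ for $0\le x\le1.1$, so $(\re\varphi)^n\le e^{-\Theta}$. It remains to show that $\re(\varphi^n)\le(\re\varphi)^n$. This is clear for $n=2$.

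Let $n\ge3$. Then $\re\varphi>0$, and $\alpha:=|\arg\varphi|$ satisfies $\alpha<\frac\pi2$ and $\tan\alpha\le\frac{2.2}{n-2.2}$. We claim that $n\alpha\le\frac{3\pi}2$. For $n=3$ this follows from $\alpha<\frac\pi2$, and for $n=4$ from $\tan\alpha<\sqrt3$. For $n\ge5$ we have $n\alpha\le\frac{2.2n}{n-2.2}<4$.

If $\frac\pi2\le n\alpha\le\frac{3\pi}2$, then $\cos(n\alpha)\le0\le\cos^n\alpha$. If $n\alpha<\frac\pi2$, then $\cos((k+1)\alpha)\le\cos(k\alpha)\cos\alpha$ for $k<n$, and again $\cos(n\alpha)\le\cos^n\alpha$. Multiplying by $|\varphi|^n$ gives the desired inequality.\hfill$\Box$

\end{document}
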